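# A Randomized Subdivision Method for Single Facility Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the location of one facility in a convex polygon when each of $n$ users attracts or repels it through its own convex nonincreasing function of distance, given by an oracle. Tuy, Al-Khayyal and Zhou proved convergence of a d.c. method for this problem, without a rate. We give a randomized method that, with high probability, reaches accuracy $\varepsilon$ relative to the total weight of the users. The following bounds are for a fixed polygon and omit factors polylogarithmic in $n$, $1/\varepsilon$ and the steepness of the functions near zero. For Euclidean distances the expected time is $n+n^{3/4}\varepsilon^{-1/2}+\varepsilon^{-1}$. The number of oracle calls is optimal, and so is the time when $n\ge\varepsilon^{-2/3}$, whereas every deterministic method needs $\Omega(n\varepsilon^{-1/2})$ calls. For arbitrary gauges of bounded eccentricity the time is $n+n^{5/8}\varepsilon^{-3/4}+\varepsilon^{-1}$. In both cases the earlier assumption of a finite slope at zero is weakened to continuity. Under the original hypotheses, with weights defined by Lipschitz constants, the time is $n+n^{1/2}\varepsilon^{-1}$, which is optimal.

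**Key words:** Facility location, d.c. optimization, global optimization, randomized algorithms, oracle complexity.

## 1. Introduction

Weber's problem asks for a point that minimizes a weighted sum of distances to $n$ users. It ceases to be convex when some users want the facility far away, or when their interest in it fades with distance. Chen *et al.* [4] treated the first difficulty by d.c. programming. Tuy, Al-Khayyal and Zhou [19] allowed both, giving each user its own convex decreasing function of its own distance measure. Their main theorem says that, if these functions have finite slope at zero, a triangular branch and bound algorithm converges to the global optimum. It does not bound the work needed for a given accuracy.

Later research produced other subdivision schemes [6], tighter bounds [2], and rates at which the bounds improve as the cells shrink [18]. For smooth d.c. programs in the plane, Pirani [15] recently showed that $O(1/\varepsilon)$ cuts suffice. In a location problem each cut requires a pass over the users, which gives order $n/\varepsilon$ before the subproblems are counted. We know of no better earlier bound for general decay functions when $n\le\varepsilon^{-2}$. Special cases have been studied in computational geometry. For attraction only and a common decay function, Agarwal *et al.* [1] obtain relative error $\varepsilon$ in time $O(n\varepsilon^{-4}\log^3n)$. For a common Gaussian, Lee *et al.* [11] obtain nearly linear time by Taylor expansion, a tool that is unavailable for arbitrary convex functions.

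In this paper we replace the convergence theorem of [19] by a theorem with explicit bounds, for a new algorithm. The three problem classes, the accuracy $\varepsilon$ and the omitted logarithmic factors are defined in Section 2. For a fixed polygon the results are as follows.

| Distances | Expected time | Oracle calls (upper and lower bound) |
|---|---|---|
| (A) Euclidean, or polyhedral with bounded size and eccentricity | $n+n^{3/4}\varepsilon^{-1/2}+\varepsilon^{-1}$ | $n+n^{3/4}\varepsilon^{-1/2}$ |
| (B) Any gauges of bounded eccentricity | $n+n^{5/8}\varepsilon^{-3/4}+\varepsilon^{-1}$ | $n+n^{3/4}\varepsilon^{-1/2}$ |
| (C) Convex, with finite slopes as in [19] | $n+n^{1/2}\varepsilon^{-1}$ | $n+n^{1/2}\varepsilon^{-1}$ |

For $\varepsilon=1/n$, the bound $n^2$ thus becomes $n^{5/4}$, $n^{11/8}$ and $n^{3/2}$, respectively. The guarantee is probabilistic, and we prove that no deterministic method can attain these bounds.

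Several of our tools are known. Interpolation of convex functions by bisection is analysed by Rote [17]. Our sampling of accuracies is the multilevel Monte Carlo method of Heinrich [9], in an unbiased form like that of Rhee and Glynn [16]. Passing a polynomial down a quadtree is familiar from multipole methods [8]. The compression of a sum of hinge functions by random rounding in small groups is due to Bourgain and Lindenstrauss [3] and Matoušek [14]; see Li *et al.* [12] for algorithms. Our main contribution is a representation of the objective by hinges whose total mass stays bounded at every level of a quadtree. The compression can then be repeated in every cell, and the costs of the users and of the cells are added rather than multiplied.

Section 2 states the problem and Section 3 reformulates it. The algorithm is given in Section 4 and analysed in Section 5. Section 6 proves the lower bounds and Section 7 treats extensions. An appendix contains a construction for polyhedral gauges.

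## 2. The Location Problem and Its Oracles

Let $M\subset\mathbb R^2$ be a convex polygon with $m$ vertices, listed in order, that contains the users $a^1,\dots,a^n$. With $J_1$ the attracting and $J_2$ the repelling users, the problem is

$$\max_{x\in M}\;F(x):=\sum_{j\in J_1}f_j(x)-\sum_{j\in J_2}f_j(x),\qquad f_j(x)=q_j[h_j(x)].\tag{P}$$

Each $q_j:\mathbb R_+\to\mathbb R_+$ is convex, nonincreasing and continuous at $0$, and is given by a value oracle. Fix a half-open axis-parallel square $Q_0\supset M$ of side $D\le2\operatorname{diam}M$, and write $|\cdot|$ for the Euclidean norm.

In the first two classes $h_j(x)=\gamma_j(x-a^j)$, where $\gamma_j$ is a gauge, possibly asymmetric, such that

$$\kappa^{-1}|x|\le\gamma_j(x)\le\kappa|x|\tag{1}$$

for a fixed constant $\kappa\ge1$.

* **Class (A).** Each $\gamma_j$ is either the Euclidean norm or an explicitly given polyhedral gauge with a bounded number of edges.
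* **Class (B).** The $\gamma_j$ are arbitrary and are given by value oracles.
* **Class (C).** As in [19], $h_j:\mathbb R^2\to\mathbb R_+$ is convex and the right derivative satisfies $q_j^+(0)>-\infty$. The oracle of user $j$ also supplies $q_j^+$, values and subgradients of $h_j$, a constant $C_j\ge|q_j^+(0)|$, and a Lipschitz constant $\kappa_j$ of $h_j$ on the square of side $2D$ concentric with $Q_0$. Here we put $\kappa=1$.

Let $R=2\kappa D$. The *weight* of user $j$ is $w_j=q_j(0)-q_j(R)$ in (A) and (B), and $w_j=C_j\kappa_jD$ in (C). In (A) and (B) it is within a factor $8\kappa^2$ of the oscillation of $f_j$ on $M$, by convexity of $q_j$. Let $W=\sum_jw_j$, which we assume positive. For $0<\varepsilon<1/4$, a point $x\in M$ is *$\varepsilon$-optimal* if $F(x)\ge\max_MF-\varepsilon W$.

Put $\delta_*=\varepsilon W/(20n)$. In (A) and (B), let $\rho$ be the largest of $R,R/2,R/4,\dots$ such that $q_j(0)-q_j(\rho)\le\delta_*$ for all $j$. In (C), let $\rho=\varepsilon D/(20n)$. In every class $f_j$ oscillates by at most $2w_j$ on $Q_0$, and

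$$|f_j(x)-f_j(y)|\le\delta_*\quad\text{if }x,y\in Q_0,\ |x-y|\le\rho/\kappa.\tag{2}$$

In (A) and (B) this follows from $q_j(t)-q_j(t+u)\le q_j(0)-q_j(u)$.

Given a failure probability $\nu\in(0,1/2)$, set

$$\Lambda=\Big\lceil\log_2\frac{nmR}{\varepsilon\nu\rho}\Big\rceil .$$

The notation $\tilde O$ hides fixed powers of $\Lambda$. Constants may depend on $\kappa$ and on the number of edges allowed in (A). If $|q_j^+(0)|\le C_j$ for all $j$, then $R/\rho\le\max\{1,2R\max_jC_j/\delta_*\}$ in (A) and (B), so the slopes enter only through a logarithm. Functions such as $e^{-\sqrt t}$ are also allowed in these two classes, although $F$ may then fail to be d.c.

Real arithmetic operations, comparisons, square roots, biased coin tosses and oracle calls each take unit time.

## 3. Hinge Reformulation of the Location Problem

The *dyadic squares* of level $i$ are the $4^i$ half-open squares obtained by quartering $Q_0$ repeatedly. Let $\sigma(Q)$ be the side of $Q$, and put

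$$\mathcal P=\operatorname{span}\{1,x_1,x_2,|x|^2\},\qquad |p|_Q=\sigma(Q)\sup_Q|\nabla p|,\qquad p_+=\max\{p,0\}.$$

An *expansion* is a finite sum of *plain terms* $1_Qp$ and *hinges* $\pm1_Qp_+$, with $Q$ dyadic and $p\in\mathcal P$. Its *size* is the number of terms, and its *depth* is the largest level used. Its *mass* is the sum of $|p|_Q$ over its hinges. We approximate each $f_j$ by an expansion, starting in one variable.

Let $\varphi$ be continuous, convex and nonincreasing on $[0,b]$. Let $w=\varphi(0)-\varphi(b)$ and $b_0=2^{-H}b$. Call the intervals $[s,2s]$, $s=b_0,2b_0,\dots,b/2$, *blocks*. For an interval $I$, let $\alpha_I$ be the height of the chord over $I$ above $\varphi$ at the midpoint. Given a tolerance $\delta>0$, start from the blocks and bisect every interval with $\alpha_I>\delta$. Let $\hat\varphi$ be the piecewise affine interpolant at $0$, $b$ and all resulting endpoints.

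**LEMMA 1.**

(i) *$|\hat\varphi-\varphi|\le\max\{2\delta,\varphi(0)-\varphi(b_0)\}$.*

(ii) *The $2^i$ intervals of generation $i$ in a block satisfy $\sum\alpha_I\le2^{-i}w$. In all, $O(H\sqrt{w/\delta})$ intervals are bisected, each of generation less than $\log_2(w/\delta)$.*

(iii) *$\hat\varphi(t)=\varphi(b)+\sum_r\omega_r(1-t/r)_+$, where $r$ runs over the positive nodes, $\omega_r\ge0$ and $\sum_r\omega_r=w$. The interpolant before any bisection has the same form.*

*Proof.* On $I$, the chord minus $\varphi$ is concave and vanishes at both ends, so it is at most $2\alpha_I$. On $[0,b_0]$ both functions lie between $\varphi(b_0)$ and $\varphi(0)$. This gives (i).

Next, $\alpha_I$ is at most $|I|/4$ times the increase of the slope along $I$. The total increase along $[s,2s]$ is at most $|\varphi^+(s)|\le w/s$, which gives the inequality in (ii). Hence at most $\min\{2^i,2^{-i}w/\delta\}$ intervals of generation $i$ are bisected in each block, and we sum over $i$.

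Every convex nonincreasing piecewise affine function has the form in (iii). Setting $t=0$ gives the sum of the coefficients. □

**LEMMA 2.** *Let $a\in Q_0$ and $\rho\le r\le R$.*

(i) *On $Q_0$, the function $(1-|x-a|^2/r^2)_+$ equals an expansion of size $O(1)$, mass $O(1)$ and depth $O(\Lambda)$, computable in time $\tilde O(1)$.*

(ii) *Let $\gamma$ be a polyhedral gauge with $k$ edges that satisfies (1) with $2\kappa$ in place of $\kappa$. Let $0<\zeta<1$ with $\log(1/\zeta)=O(\Lambda)$. On $Q_0$, the cone $(1-\gamma(x-a)/r)_+$ is within $\zeta$ of an expansion of size $\tilde O(k)$, mass $O(\Lambda)$ and depth $O(\Lambda)$, computable in time $\tilde O(k)$.*

*Proof.* For (i), take the level whose squares have side in $(r/4,r/2]$. Only $O(1)$ of them meet the disk of radius $r$ about $a$, and on these the polynomial has gradient $O(1/r)$. Part (ii) is proved in the Appendix. □

**PROPOSITION 1.** *Let $\beta=1/2$, $3/4$, $1$ in classes (A), (B), (C), respectively. For every $j$ and $\delta\ge2\delta_*$ one can deterministically compute an expansion $f_j^\delta$ with $|f_j^\delta-f_j|\le\delta$ on $Q_0$. It has depth $O(\Lambda)$ and mass $\tilde O(w_j)$, and its size and computing time are $\tilde O(1+(w_j/\delta)^\beta)$. In class (B), only $\tilde O(1+(w_j/\delta)^{1/2})$ oracle calls are made.*

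*Proof.* We drop the index $j$. If $\delta\ge2w$, a constant will do. So assume $\delta<2w$, and note that $w/\delta\le10n/\varepsilon$.

*Class (A).* For the Euclidean norm, put $\varphi(s)=q(\sqrt s)$. This function is convex, because $q$ is convex and nonincreasing and the square root is concave. Apply Lemma 1 with $b=R^2$, $b_0=\rho^2$ and tolerance $\delta/4$. The error is at most $\delta/2$, and Lemma 2(i) turns $\hat\varphi(|x-a|^2)$ into the required expansion. For a polyhedral gauge, apply Lemma 1 to $q$ with $b=R$, $b_0=\rho$ and the same tolerance. Then use Lemma 2(ii) with $\zeta=\delta/(4w)$.

*Class (B).* We first approximate the gauge. On each side of $[-1,1]^2$ the function $\gamma$ is convex, $\kappa$-Lipschitz and at least $1/\kappa$. For $0<\eta\le1$, bisect these sides as above with tolerance $\eta/(2\kappa)$. The midpoint gaps of generation $i$ on a side sum to at most $\kappa2^{-i}$, so $O(\eta^{-1/2})$ nodes result. The homogeneous extension $\gamma^\eta$ of the interpolant is the gauge of a polygon inscribed in the unit ball of $\gamma$, and

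$$\gamma\le\gamma^\eta\le(1+\eta)\gamma .$$

Let $\delta'=\delta/(C\Lambda^2)$ for a large constant $C$. Apply Lemma 1 to $q$ with $b=R$, $b_0=\rho$ and tolerance $\delta'$. Then $|\hat q-q|\le\delta/2$ on $[0,R]$, and

$$\hat q=q^0-\sum_I\alpha_IT_I .$$

Here $q^0$ is the interpolant before bisection, extended as a constant beyond $R$. The sum is over the bisected intervals, and $T_I$ is the tent of height one on $I$. For $I$ of generation $i$ put

$$u_I=2^i\alpha_I,\qquad \eta_I=\delta'/u_I,\qquad \eta_0=\delta'/w .$$

By Lemma 1(ii) and $\alpha_I>\delta'$, we have $\eta_0\le\eta_I<2^{-i}$ and $\sum_Iu_I=O(\Lambda^2w)$. We give each tent its own polygon, replacing $\hat q(\gamma(x-a))$ by

$$q^0\big(\gamma^{\eta_0}(x-a)\big)-\sum_I\alpha_IT_I\big(\gamma^{\eta_I}(x-a)\big).\tag{3}$$

To bound the error, fix $x$ and let $t=\gamma(x-a)$. By Lemma 1(iii), the first term changes by at most $\eta_0w=\delta'$. Let $I$ be of generation $i$ in the block $[s,2s]$, and let $t'=\gamma^{\eta_I}(x-a)$. Its term changes only if $t$ or $t'$ lies in $I$. In that case $t\le2s$, so $0\le t'-t\le2s\eta_I\le2|I|$, and the change is at most $(2\alpha_I/|I|)\,2s\eta_I=4\delta'$. Such an $I$ meets $[t,t+2|I|]$, so there are at most four of them in each block and generation. The total error is $O(\Lambda^2\delta')$.

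If $I$ has ends $r_1,r_3$ and midpoint $r_2$, then

$$\alpha_IT_I(t)=\frac{2\alpha_I}{|I|}\big[(r_1-t)_+-2(r_2-t)_++(r_3-t)_+\big].$$

Thus the term of $I$ in (3) consists of three cones with coefficients $O(u_I)$. Apply Lemma 2(ii) with $\zeta=\eta_0$ to every cone in (3). The total mass is $\tilde O(w)$, and the additional error is $O(\Lambda^2\delta')$. For large $C$ the overall error is at most $\delta$.

There are $k=\tilde O(\sqrt{w/\delta})$ tents. By the Cauchy–Schwarz inequality, the size and the time are

$$\tilde O\Big(\eta_0^{-1/2}+\sum_I(u_I/\delta')^{1/2}\Big)=\tilde O\big((w/\delta)^{1/2}+(kw/\delta)^{1/2}\big)=\tilde O\big((w/\delta)^{3/4}\big).$$

All the polygons use only values of $\gamma$ already obtained for $\gamma^{\eta_0}$, which gives the bound on oracle calls.

*Class (C).* By Lemmas 1 and 7 of [19], the function $f_j+C_jh_j$ is convex and has the subgradient $(q_j^+[h_j(x)]+C_j)\pi$ at $x$ for any $\pi\in\partial h_j(x)$. Both it and $C_jh_j$ are $(w/D)$-Lipschitz on the doubled square. It suffices to approximate each such function $g$ within $\delta/2$.

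For a square $Q$ with centre $y$ and side $\sigma$, put

$$\Delta(Q)=\sum_{i=1}^2\big[g(y+\sigma e_i)+g(y-\sigma e_i)-2g(y)\big].$$

The square lies in the convex hull of the four points $y\pm\sigma e_i$. Hence a linearization of $g$ at $y$ has error at most $\Delta(Q)$ on $Q$. Second differences telescope along rows and columns, so $\sum\Delta(Q)\le4w$ on every level. Also $\Delta(Q)\le4\sigma w/D$. Quarter squares as long as $\Delta(Q)>\delta/2$, and use linearizations on the remaining ones. There are $O(\Lambda)$ levels, at most $8w/\delta$ squares are quartered on each, and no hinges occur. □

## 4. A Randomized Subdivision Algorithm

The algorithm builds one expansion for $F$ and carries it down a quadtree. Two operations keep the lists of hinges short.

I. *Cleaning.* If $p\ge0$ on the current square, the hinge $\pm p_+$ is replaced by the polynomial $\pm p$. If $p\le0$ there, the hinge is deleted. These tests take constant time and introduce no error.

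II. *Thinning.* The remaining hinges are reweighted at random so that few survive. Since $\mathcal P$ has dimension four, this is the compression of [3, 14] in $\mathbb R^4$. We need a fast version that is unbiased and conserves mass. Its random step is that of the cube method of Deville and Tillé [5], applied to neighbouring items as in [7].

**LEMMA 3.** *Let $p_1,\dots,p_k\in\mathcal P$ each take both signs on a square $Q$. Let $\mu=\sum_i|p_i|_Q$ and $\tau>0$. In time $O(k\log2k)$ one can generate random numbers $\lambda_i\ge0$ such that:*

(i) *$\mathbb E\lambda_i=1$, and always $\sum_i\lambda_i|p_i|_Q=\mu$;*

(ii) *at most $O(1+\mu/\tau)$ of the $\lambda_i$ are nonzero;*

(iii) *for each $x\in Q$, the error $Z=\sum_i(\lambda_i-1)p_i(x)_+$ satisfies $\mathbb Ee^{sZ}\le\exp(Cs^2\tau^2\log2k)$ for all real $s$, where $C$ is absolute.*

*Proof.* Use coordinates $y\in[0,1)^2$ on $Q$, and write $p_i(x)=\langle v_i,z\rangle$ with $z=(1,y_1,y_2,|y|^2)$. Since $p_i$ has a zero in $Q$, the number $c_i^0=\|v_i\|_\infty$ is $O(|p_i|_Q)$. Assign $u_i=v_i/c_i^0$ to one of the eight facets of $[-1,1]^4$ that contains it. Each facet is a three-dimensional cube. Subdivide it dyadically to depth $H=\lceil\log_2k\rceil$, assign each $u_i$ to one cube of depth $H$ and to its ancestors, and keep only the occupied cubes.

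Start with $c_i=c_i^0$, and call $i$ *light* while $0<c_i<\tau$. Process the cubes in a fixed order, children before parents. While the current cube has six light indices, choose a nonzero vector $\xi$ supported on six of them that solves the five equations

$$\sum_i\xi_iu_i=0,\qquad\sum_i\xi_i|p_i|_Q/c_i^0=0 .$$

One coordinate is constantly $1$ or constantly $-1$ on the facet, so also $\sum_i\xi_i=0$. The values of $\theta$ that keep the six numbers $c_i+\theta\xi_i$ in $[0,\tau]$ form a bounded interval with $0$ in its interior. Choose one of its ends at random so that $\mathbb E\theta=0$, and replace $c$ by $c+\theta\xi$. At least one index stops being light, so there are at most $k$ steps. At the end put $\lambda_i=c_i/c_i^0$.

Property (i) holds by construction. At most five light indices remain on each facet, and every other nonzero $c_i$ is at least $\tau$. Since $\sum c_i=\sum c_i^0=O(\mu)$, we obtain (ii).

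For (iii), let $Z_U$ be the change in $\sum_ic_i\langle u_i,z\rangle_+$ while the cube $U$ is processed. The $Z_U$ are martingale differences with sum $Z$. If $\langle\cdot,z\rangle$ does not take both signs on $U$, then $Z_U=0$, because $\sum c_iu_i$ is preserved within $U$. The other cubes meet a fixed plane in their facet. There are $O(4^h)$ of them at depth $h$, and on them $|\langle\cdot,z\rangle|=O(2^{-h})$.

For $h<H$, at most $40$ light indices enter $U$, so $|Z_U|=O(\tau2^{-h})$. For $h=H$ we have $|Z_U|=O(k_U\tau2^{-H})$, where $k_U$ is the number of indices assigned to $U$. The squares of these deterministic bounds sum to

$$O(\tau^2H+\tau^2k^24^{-H})=O(\tau^2\log2k).$$

Hoeffding's lemma [10], applied conditionally to each $Z_U$, gives (iii). □

In the following, $\Gamma$ is a sufficiently large constant.

**Algorithm**

*Step 0.* Compute $W$, $\rho$ and $\Lambda$. Let $L\ge0$ be the least integer such that
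$$\delta_0:=2^{L+1}\delta_*\ge\frac{\varepsilon W}{\Gamma\Lambda\sqrt n}.$$
Put $\delta_\ell=2^{-\ell}\delta_0$ and $\tau=\varepsilon W/(\Gamma\Lambda^{3/2})$.

*Step 1.* Draw independent $\chi_{j\ell}\in\{0,1\}$ with mean $2^{-\ell}$, and form the expansion
$$\hat F=\sum_{j=1}^n\pm\Big[f_j^{\delta_0}+\sum_{\ell=1}^L2^\ell\chi_{j\ell}\big(f_j^{\delta_\ell}-f_j^{\delta_{\ell-1}}\big)\Big],$$
with the signs of (P). Compute a difference only if $\chi_{j\ell}=1$. Store each term at its square in a quadtree.

*Step 2.* Process $Q_0$ as follows, starting with the zero polynomial and no hinges.

* 2a. The current square $Q$ inherits a polynomial and a list of hinges. Add the terms of $\hat F$ stored at $Q$, and clean. Let $P_Q$ be the resulting polynomial, and let $\mu_Q$ be the sum of $|p|_Q$ over the remaining hinges.
* 2b. Apply Lemma 3 separately to the positive and the negative hinges, with fresh randomness. Replace each $p_i$ by $\lambda_ip_i$ and discard the zeros.
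* 2c. If $\mu_Q\le\tau$ and no term of $\hat F$ is stored at a proper subsquare of $Q$, declare $Q$ a *leaf* and discard its hinges. Otherwise pass $P_Q$ and the hinges to the four quarters of $Q$ and process these.

*Step 3.* For every leaf $Q$ whose closure $\overline Q$ meets $M$, maximize $P_Q$ over $\overline Q\cap M$. Return the point $\bar x$ with the largest value.

## 5. Convergence

We bound the work first and the error second.

**LEMMA 4.** *The tree of Step 2 always has depth $O(\Lambda+\log\Gamma)$. If $\hat F$ has size $T$ and mass $\mu$, the expected time of Steps 2 and 3, given $\hat F$, is $\tilde O(m+T+\mu/\tau)$.*

*Proof.* Since $2^L=O(\sqrt n)$, Proposition 1 shows that always $T=\tilde O(n/\varepsilon)$ and $\mu=\tilde O(\sqrt nW)$. Thinning conserves mass, cleaning does not increase it, and $|p|_{Q'}\le|p|_Q/2$ for a quarter $Q'$ of $Q$. Hence $\mu_Q\le\mu$ everywhere, and below the depth of $\hat F$ the value $\mu_Q$ at least halves at each level. This bounds the depth.

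Consider a hinge $\pm1_Sp_+$ of $\hat F$ and a square $Q\subset S$ that lies $i$ levels below $S$. The hinge reaches $Q$ with a multiplier $\lambda$, which we set to zero if the hinge was removed or $Q$ was not generated. Applying Lemma 3(i) along the path gives $\mathbb E\lambda\le1$. The hinge survives cleaning only if $p$ takes both signs on $Q$. The zero set of $p$ is then a line or a circle, and so it meets only $O(2^i)$ of the $4^i$ subsquares. On each of them $|p|_Q\le2^{-i}|p|_S$. Summing over the hinges, we find on every level

$$\mathbb E\sum_Q\mu_Q=O(\mu).\tag{4}$$

A square is split only if $\mu_Q>\tau$ or if it is one of the $O(T\Lambda)$ ancestors of squares that store terms. By Lemma 3(ii) it passes on $O(1+\mu_Q/\tau)$ hinges. No list is longer than $T$, so processing costs $\tilde O(1)$ per square and per term received. By (4), Step 2 takes expected time $\tilde O(T+\mu/\tau)$.

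The boundary of $M$ consists of at most four chains that are monotone in both coordinates. Each chain meets a closed square in a connected piece, which can be found by binary search. A vertex of $M$ lies in at most four closed leaves. So all the polygons $\overline Q\cap M$ are found in time $\tilde O(m+\text{number of leaves})$. A quadratic is maximized over a convex polygon in linear time, by inspecting the vertices and the stationary points on the edges and in the interior. □

**LEMMA 5.** *With probability at least $1-\nu$, every leaf $Q$ satisfies $|P_Q-F|\le\varepsilon W/2$ on $\overline Q$.*

*Proof.* In this proof the implied constants and the constants $c>0$ do not depend on $\Gamma$. Let $\tilde F$ equal $P_Q$ on each leaf $Q$, and fix $x\in Q_0$.

The expectation of $\hat F(x)$ telescopes to $\sum_j\pm f_j^{\delta_L}(x)$. This is within $2n\delta_*=\varepsilon W/10$ of $F(x)$. If $L=0$, then $\hat F$ is deterministic. Otherwise $\delta_0\le2\varepsilon W/(\Gamma\Lambda\sqrt n)$, and $\hat F(x)-\mathbb E\hat F(x)$ is a sum of $nL=O(n\Lambda)$ independent centred variables. Each is bounded by $2^\ell\cdot3\delta_\ell=3\delta_0$, so Hoeffding's inequality gives

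$$\Pr\{|\hat F(x)-\mathbb E\hat F(x)|>\varepsilon W/10\}\le2e^{-c\Gamma\Lambda}.$$

The difference $\tilde F(x)-\hat F(x)$ consists of the thinning errors along the path to $x$ and of the hinges discarded at its leaf. The discarded hinges contribute at most $\sqrt2\,\tau$, since each has a zero in the leaf. Apply Lemma 3(iii) conditionally at each of the $O(\Lambda+\log\Gamma)$ levels, counting the error as zero below the leaf. The signed sum $Y$ of the thinning errors then satisfies

$$\mathbb Ee^{sY}\le\exp\big(O(s^2\tau^2\Lambda(\Lambda+\log\Gamma))\big).$$

For large $\Gamma$, Chernoff's bound and the choice of $\tau$ give

$$\Pr\{|\tilde F(x)-\hat F(x)|>\varepsilon W/10\}\le2e^{-c\Gamma\Lambda}.$$

Now let $\sigma_*$ be the side of the squares at the depth bound of Lemma 4. Take the first level whose squares have diameter at most $\min\{\rho/\kappa,\,c'\varepsilon\sigma_*\}$, where $c'$ is a small absolute constant. Let $X$ be the set of lower left corners of these squares. It is deterministic, and $\log|X|=O(\Lambda+\log\Gamma)$. For large $\Gamma$, a union bound shows that, with probability at least $1-2^{-\Lambda}\ge1-\nu$,

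$$|\tilde F-F|\le3\varepsilon W/10\quad\text{on }X.$$

Suppose this holds, and let $Q$ be a leaf. The nine points of $Q$ with local coordinates in $\{0,\frac14,\frac12\}$ belong to $X$, so $P_Q$ oscillates by at most $3W$ on them. As $P_Q$ is quadratic, it follows that $|P_Q|_Q=O(W)$. Moving from any $x\in Q$ to the corner of its small square therefore changes $P_Q$ by at most $\varepsilon W/20$, if $c'$ is small. By (2), it changes $F$ by at most $\varepsilon W/20$. This proves the bound on $Q$, and continuity extends it to $\overline Q$. □

**THEOREM 1.** *For every instance of (P) in class (A), (B) or (C), the Algorithm terminates, and with probability at least $1-\nu$ its output is $\varepsilon$-optimal. Its expected running time is*

$$\tilde O\big(m+n+n^{1-\beta/2}\varepsilon^{-\beta}+\varepsilon^{-1}\big),$$

*where $\beta=1/2$, $3/4$, $1$, respectively. The expected number of oracle calls is $\tilde O(n+n^{3/4}\varepsilon^{-1/2})$ in (A) and (B), and $\tilde O(n+n^{1/2}\varepsilon^{-1})$ in (C).*

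*Proof.* Termination follows from Lemma 4 and $\varepsilon$-optimality from Lemma 5. Step 0 takes time $O(m+n\Lambda)$. By Proposition 1, the expected time of Step 1, and hence also $\mathbb ET$, is

$$\sum_{j=1}^n\sum_{\ell=0}^L2^{-\ell}\,\tilde O\big(1+(2^\ell w_j/\delta_0)^\beta\big)=\tilde O\big(n+n^{1-\beta}(W/\delta_0)^\beta\big)=\tilde O\big(n+n^{1-\beta/2}\varepsilon^{-\beta}\big).$$

Here we used $\beta\le1$, concavity of $t^\beta$, and $W/\delta_0\le\Gamma\Lambda\sqrt n/\varepsilon$. The same sum bounds the oracle calls, with exponent $1/2$ in class (B). No calls occur after Step 1.

Finally, $\mathbb E(2^\ell\chi_{j\ell})=1$, so $\mathbb E\mu=\tilde O(W)$ and $\mathbb E\mu/\tau=\tilde O(1/\varepsilon)$. Lemma 4 completes the proof. □

**Consequence.** *Let $\bar x^k$ be the output for $\varepsilon=\nu=2^{-k}$, $k\ge3$. With probability one, $F(\bar x^k)\ge\max_MF-2^{-k}W$ for all large $k$, and every cluster point of $\{\bar x^k\}$ solves (P).*

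This follows from the Borel–Cantelli lemma and the continuity of $F$. In classes (A) and (B) it does not need the hypothesis $q_j^+(0)>-\infty$ of [19].

## 6. Lower Bounds

We reduce the following problem to (P). One column of an $N\times K$ matrix of zeros and ones has a sum that exceeds every other column sum by at least $g$. This column must be found by reading entries. The argument follows the usual lower bound for identifying the best arm of a bandit [13].

**LEMMA 6.** *Let $K\ge10$. A deterministic algorithm needs $\Omega(NK)$ reads when $g=\lceil N/2\rceil$. An algorithm with success probability $2/3$ needs $\Omega(NK)$ expected reads when $N=g=1$, and also when $N\ge100$ is divisible by $4$ and $g=\lfloor\sqrt N/10\rfloor$.*

*Proof.* Answer zero to every read of a deterministic algorithm. After fewer than $NK/4$ reads, two columns still have $g$ unread entries each, and either could be the special one.

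For randomized algorithms, we show that with at most $NK/40$ reads the success probability on a suitable random matrix is at most $3/10$. By Markov's inequality this excludes an expected cost of $NK/400$. For $N=1$, place a single one uniformly at random.

For $N\ge100$, let the *null* matrix have independent, uniformly shuffled columns with $N/2$ ones each. The actual matrix has $N/2+g$ ones in one uniformly chosen column. By exchangeability, we may assume that each column is read from top to bottom.

During the first $N/4$ reads of a null column, the conditional probability of a one lies in $[1/3,2/3]$. For the special column it is larger by at most $4g/(3N)$. The relative entropy of the special prefix of length $N/4$ with respect to the null prefix is therefore at most

$$\frac N4\cdot\frac92\Big(\frac{4g}{3N}\Big)^2=\frac{2g^2}N .$$

By Pinsker's inequality, the two prefixes can be coupled to agree with probability at least $9/10$. On the null matrix, the algorithm reads more than $N/4$ entries of the chosen column with probability at most $1/10$. It outputs that column with probability at most $1/K$. Its success probability is thus at most $3/10$. □

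**THEOREM 2.** *Let $n\ge2$, $0<\varepsilon<1/4$ and $M=[-1,1]^2$. Put $\beta=1/2$ for the Euclidean instances of class (A), and $\beta=1$ for class (C). An algorithm that finds an $\varepsilon$-optimal point with probability at least $2/3$ on every instance makes*

$$\Omega\big(n+n^{1-\beta/2}\varepsilon^{-\beta}\big)$$

*expected oracle calls on some instance. A deterministic algorithm makes $\Omega(n\varepsilon^{-\beta})$ calls on some instance. Both bounds hold even if the oracles return derivatives, and the hard instances have $\log(R/\rho)=O(\log(n/\varepsilon))$.*

*Proof.* Take $Q_0=[-2,2)^2$ and $\kappa=1$.

For the bound $\Omega(n)$, divide $n$ attracting Euclidean users as evenly as possible between $(-1,0)$ and $(1,0)$. Choose one of these sites at random, and then one of its users at random. Give that user $q(t)=(1-t)_+$ and all others $q=0$. Then $W\le4$, so an $\varepsilon$-optimal point identifies the site. With $k$ calls the success probability is at most $1/2+3k/n$. Markov's inequality gives $\Omega(n)$ expected calls.

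Next we encode a matrix $(z_{ji})$ with $N\le n-1$ rows. Put all users at the origin. Let $N$ of them attract, let one repel, and give the others $q=0$. Choose nonnegative $C^2$ bumps $b_1,\dots,b_K$ with disjoint supports, common height $cK^{-1/\beta}$, and first and second derivatives of norm at most one. For a small absolute $c>0$, they fit in the interval $(0,1)$ when $\beta=1/2$, and in the square $(1/2,1)^2$ when $\beta=1$.

* For $\beta=1/2$, use Euclidean distances and $q_j(t)=(8-t)_+^2+\sum_iz_{ji}b_i(t)$. The repelling user has $q(t)=N(8-t)_+^2$.
* For $\beta=1$, use $q_j(t)=(3-t)_+$ and $h_j(x)=|x|^2-\sum_iz_{ji}b_i(x)$. The repelling user has $q(t)=N(3-t)_+$ and $h(x)=|x|^2$. Take $C_j=|q_j^+(0)|$ and $\kappa_j=13$.

These are admissible instances with $W=\Theta(N)$ and with $R/\rho$ polynomial in $n/\varepsilon$. Each oracle answer depends on at most one matrix entry. On $M$, the objective is the sum of the bumps, evaluated at $|x|$ or at $x$, multiplied by their column sums. Hence an $\varepsilon$-optimal point identifies the special column whenever $gcK^{-1/\beta}>\varepsilon W$. This holds for

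$$K=\big\lfloor c''\,(g/(\varepsilon N))^\beta\big\rfloor$$

with a small constant $c''>0$.

For the randomized bound, let $N$ be the largest multiple of $4$ below $n$ if $n>100$, and let $N=1$ otherwise. Take $g$ as in Lemma 6. For the deterministic bound, let $N=n-1$ and $g=\lceil N/2\rceil$. If $K\ge10$, Lemma 6 gives the claims. If $K<10$, the claimed bounds are $O(n)$ and were proved above. □

The Euclidean instances also belong to class (B). So all the oracle bounds of Theorem 1 are optimal up to powers of $\Lambda$. For fixed $m$, the same is true of the running time in class (C), and in class (A) when $n\ge\varepsilon^{-2/3}$.

## 7. Extensions

In the limited distance and conditional location problems of [19], $h_j$ is replaced by $\min\{h_j,d^j\}$. The number $d^j$ is either given or is the distance to the nearest existing facility. The function

$$q_j(\min\{t,d^j\})=\max\{q_j(t),q_j(d^j)\}$$

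is again convex, nonincreasing and continuous. Once the $d^j$ are known, Theorem 1 therefore applies, with $W$ and $\rho$ computed from the truncated functions.

For Euclidean users in class (A), it is enough that $\varphi_j(s)=q_j(\sqrt s)$ be continuous, convex and nonincreasing. Proposition 1 uses nothing more. Inequality (2) then holds for $|x-y|\le\rho^2/(2R)$, because $\varphi_j(s)-\varphi_j(s+u)\le\varphi_j(0)-\varphi_j(u)$. The finer grid in Lemma 5 still has $\log|X|=O(\Lambda+\log\Gamma)$. Thus the bounds of class (A) also hold for Gaussian, Cauchy and truncated quadratic decay, with a different scale and sign for each user.

## 8. Concluding Remarks

We have determined, up to logarithmic factors, the randomized oracle complexity of the location model of [19] and of its Euclidean and gauge versions. The running time matches it in class (C), and in class (A) for $n\ge\varepsilon^{-2/3}$. We do not know whether the term $\varepsilon^{-1}$ can be lowered in class (A) for smaller $n$, or whether arbitrary gauges can be handled as quickly as Euclidean distances. Unlike branch and bound, the method gives no deterministic certificate of optimality. We have not optimized the logarithmic factors and report no computational experiments.

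## Appendix: Expansion of a Polyhedral Cone

*Proof of Lemma 2(ii).* The cone is affine on $k$ triangles with apex $a$ and vanishes outside the polygon $\{x:\gamma(x-a)\le r\}$. This subdivision has $k+1$ vertices, $k$ radial edges and $k$ outer edges. Let $J_e$ be the norm of the jump of the gradient across an edge $e$. We need two facts.

First,

$$\sum_eJ_e|e|=O(1).\tag{5}$$

Indeed, the outer edges have total length $O(r)$ and jumps $O(1/r)$. The radial edges have length $O(r)$. Their jumps sum to $1/r$ times the perimeter of the polar of the unit ball of $\gamma$, and this polar lies in a disk of radius $2\kappa$.

Second, for every edge $e$, point $y\in e$ and vertex $v$,

$$\operatorname{dist}(y,\text{ends of }e)=O(|y-v|).\tag{6}$$

Let $e=[a,v_0]$ be radial. The case $v=a$ is trivial. For an outer vertex $v$,

$$\gamma(v_0-y)=r-\gamma(y-a)=\gamma(v-a)-\gamma(y-a)\le\gamma(v-y),$$

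and (1) gives (6). Now let $e$ be an outer edge. If $v=a$, use $|y-a|\ge r/(2\kappa)$ and $|e|=O(r)$. Otherwise, project the boundary of the polygon radially onto the circle of radius $r$ about $a$. By (1), this map is bi-Lipschitz with constants depending only on $\kappa$. The shorter arc from the image of $y$ to the image of $v$ contains the image of an end of $e$. This proves (6).

Call a square *near* if its distance from some vertex is less than its side. Starting from $Q_0$, quarter every near square of side greater than $\zeta r/(4\kappa)$. The square $Q_0$ itself is quartered. There are $O(\Lambda)$ levels with $O(k)$ squares on each.

Every other generated square $Q$ has a near parent. If $\overline Q$ meets $e$, then by (6) it lies within $O(\sigma(Q))$ of an end of $e$. Hence each edge meets $O(1)$ generated squares on each level, and all these incidences are found during the subdivision in time $\tilde O(k)$.

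On a final square that is near, use the value of the cone at the centre. The cone is $(2\kappa/r)$-Lipschitz, so the error is at most $\zeta$.

The closure of any other final square $Q$ contains no vertex. The edges that meet its interior therefore cross it completely and are disjoint there. For each such edge $e$, subtract from the cone a hinge $\pm(p_e)_+$ that cancels the jump, where $p_e$ is affine, vanishes on $e$ and has $|\nabla p_e|=J_e$. What remains is affine on $Q$ and is determined by three evaluations. Each evaluation of the cone takes time $O(\log k)$ by binary search. This represents the cone exactly on $Q$.

Since $Q$ is not near an end of $e$, we have $\sigma(Q)\le|e|$, and so $|p_e|_Q\le J_e|e|$. Each edge contributes $O(\Lambda)$ hinges. The size is thus $\tilde O(k)$, and by (5) the mass is $O(\Lambda)$. □

In every application of Lemma 2(ii) we have $\log k=O(\Lambda)$, so the cost of the binary searches is absorbed in $\tilde O$.
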